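# Covariance-Driven Regression Trees Learn Every Regression Function: Consistency without Noise or Exact Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy tree examines one covariate at a time, so its population version can overlook an interaction forever. Published consistency theorems therefore restrict the regression function or force the tree to explore. In this paper, we show that the covariance-driven regression tree (CovRT) of Zhang and Ma needs neither device. Fully grown and post-pruned, it is consistent whenever the covariates, continuous or finite-valued, have a density and the response has more than two moments. The conditional law of the response is otherwise arbitrary, and may be noiseless, discrete or singular. The splits need only be asymptotically maximal, and may otherwise be chosen by an adversary. The proof rests on a stability theorem for greedy trees in Gaussian white noise. We also show that no leaf budget of order $o(N)$, fixed in advance, gives the same guarantee.

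## 1. Introduction

Regression trees are grown by repeatedly choosing the best single split of a node (Breiman et al., 1984). Zhang and Ma (2026) proposed scoring a split by its squared covariance with the response. They showed that the resulting tree, CovRT, satisfies the oracle inequality of Klusowski and Tian (2024), and is therefore consistent for additive models of bounded variation. Yet trees are used largely because they can represent interactions. This paper asks whether the greedy search finds them.

The literature suggests that it need not. Devroye et al. (1996, Chapter 20) and Biau et al. (2008) give distributions on which greedy splitting stalls. Positive results for CART assume additivity (Scornet et al., 2015; Klusowski and Tian, 2024) or a sufficient impurity decrease in every cell (Chi et al., 2022; Xu et al., 2026). Other results change the algorithm. Friedman (1977) proposed the Kolmogorov–Smirnov split, which is CovRT for binary responses, and Gordon and Olshen (1978) obtained consistency by adding compulsory quantile cuts. Zheng et al. (2023) replace the purity gain, and Blum et al. (2023) add random splits.

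We prove that unmodified CovRT is consistent for every regression function and every noise law, given a covariate density and slightly more than two moments. In small nodes, coordinates that have been split many times carry almost no signal, and sampling fluctuations let a neglected coordinate win. Ishwaran (2015) discussed a beneficial role for noise-driven splits in a different setting. The difficulty here is that the nodes are selected using the same fluctuations, and a noiseless response offers no independent noise to resample. We show that the tree is nevertheless essentially determined by one Gaussian field, while a neglected coordinate is scored partly by an independent one. This argument is specific to the covariance criterion, which is a continuous functional of the partial sums. The CART criterion has an infinite supremum in white noise.

## 2. Framework and Notation

Let $(\mathbf x_i,y_i)$, $i\le N$, be independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, with $p$ fixed. Write $P$ for the law of $\mathbf x$, $\|\cdot\|$ for the norm of $L_2(P)$, and $g^*(\mathbf x)=\mathbb E(y\mid\mathbf x)$. The population and empirical risks are
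$$\mathcal R(g)=\mathbb E\{y-g(\mathbf x)\}^2,\qquad \widehat{\mathcal R}(g)=\frac1N\sum_{i=1}^N\{y_i-g(\mathbf x_i)\}^2 .$$
The following is our only assumption on the distribution.

**Assumption 1.** Each covariate is continuous or takes finitely many values, and $\mathbf x$ has a density with respect to the corresponding product of Lebesgue and counting measures. For some $q>2$, $\mathbb E|y|^q<\infty$.

The density may vanish or be unbounded, and the covariates may be dependent. The pair $(\mathbf x,y)$ need not have a density.

A box is a product of intervals. For a box $t$, let $N_t$ and $\bar y_t$ be its sample size and sample mean. Their population counterparts are $n(t)=NP(t)$ and $\mu_t=\mathbb E(y\mid\mathbf x\in t)$. A tree $T$ has $|T|$ leaves, and its prediction $\hat g(T)$ equals $\bar y_t$ on each leaf $t$.

## 3. Regression Tree Construction

### 3.1. CovRT Methodology

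A half-space means a set $H=\{x_j\le s\}$ or its complement. Put
$$S_t(H)=\sum_{\mathbf x_i\in t\cap H}(y_i-\bar y_t),\qquad \Gamma(t)=\max_H|S_t(H)| .$$
The criterion of Zhang and Ma (2026) is $\widehat P_{t_L}^2\widehat P_{t_R}^2(\bar y_{t_L}-\bar y_{t_R})^2=S_t(H)^2/N_t^2$, so CovRT maximizes $|S_t(H)|$.

We allow inexact maximization. Fix $n_{\min}\ge1$ and a sequence $\gamma_n\to0$ in $[0,1)$. The full tree $T_{\max}$ splits every node that has more than $n_{\min}$ observations, not all with the same covariates. Both daughters must contain observations, and the split must satisfy
$$|S_t(H)|\ge(1-\gamma_{N_t})\,\Gamma(t).\tag{1}$$
The choice among such splits, including the position of the threshold between data points, may depend on the whole sample. The original algorithm has $\gamma_n=0$.

For $a\ge0$, let $T_a$ be the smallest pruned subtree of $T_{\max}$ minimizing
$$\widehat{\mathcal R}(\hat g(T))+a|T|/N .$$
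These trees are nested, so there are at most $N$ of them (Breiman et al., 1984). *Post-pruned CovRT*, denoted $\widehat T$, is the one with least squared error on an independent validation sample of size $N'$, where $N'/\log N\to\infty$. With $N'=N$, this is the procedure in the simulations of Zhang and Ma (2026).

### 3.2. Masking in Greedy Trees

**Example 1 (Masked interaction).** Let $\mathbf x$ be uniform on $[0,1]^3$ and
$$g^*(\mathbf x)=\operatorname{sign}(x_1-\tfrac12)\operatorname{sign}(x_2-\tfrac12)+g_3(x_3).\tag{2}$$
In a slab $[0,1]^2\times I$, every split on $x_1$ or $x_2$ has population covariance zero. If $g_3(x_3)=x_3$, the population tree splits on $x_3$ forever, and its error stays above one. Chi et al. (2022) and Blum et al. (2023) discuss a similar example.

**Example 2 (Noiseless response).** Let $x_1,x_2$ be independent Bernoulli variables with means $\pi_1,\pi_2$, let the other covariates be continuous and irrelevant, and let $y=(x_1-\pi_1)(x_2-\pi_2)$. For generic $\pi_1,\pi_2$, the response determines $(x_1,x_2)$. The data that select the irrelevant splits thus also determine the scores of the relevant ones.

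Masking can last until the nodes hold a nearly bounded number of observations.

**Theorem 1 (No sublinear leaf budget suffices).** *Let $1\le m_N=o(N)$. There is a bounded $g_3$ such that, in model (2) with $y=g^*(\mathbf x)$,*
$$\limsup_{N\to\infty}\ \mathbb E\min_{T\subset T_{\max},\,|T|\le m_N}\|\hat g(T)-g^*\|^2\ge1 .$$

Hence no depth schedule with $2^K=o(N)$, and no penalty sequence $a_N\to\infty$, works for all regression functions. A general proof must handle node sizes that do not grow with $N$, where uniform bounds containing $\log N$ are useless.

## 4. Statistical Properties of CovRT

### 4.1. Oracle Inequality and Consistency

We first show that the tree separates the variation of the response before its nodes become small. We then deduce an empirical risk bound and consistency.

Fix a finite set $\mathcal H$ of half-spaces and constants $\alpha,B>0$. Call a box $t$ *live* if $\mathbb E(|y|^q\mid\mathbf x\in t)\le B$ and, for some $H_0\in\mathcal H$,
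$$\mathbb E\{(y-\mu_t)^2I(\mathbf x\in H)\mid\mathbf x\in t\}\ge\alpha\quad\text{for both }H=H_0\text{ and }H=H_0^c.\tag{3}$$
Given $k\ge1$, say that a point *survives* if every node $t$ of $T_{\max}$ that contains it and has $n(t)>k$ is live.

**Lemma 1 (Live nodes die out).** *Under Assumption 1, for all fixed $\mathcal H,\alpha,B,k$, the expected $P$-measure of the surviving points tends to zero.*

**Theorem 2 (Empirical risk bound).** *Under Assumption 1, for every $a>0$,*
$$\limsup_{N\to\infty}\ \mathbb E\min_{T\subset T_{\max}}\Big\{\widehat{\mathcal R}(\hat g(T))+\frac{a|T|}{N}\Big\}\le\mathcal R(g^*).$$

The corresponding bound of Zhang and Ma (2026) competes with additive functions. Theorem 2 is asymptotic, but competes with all measurable functions. It leads to our main result.

**Theorem 3 (Consistency).** *Under Assumption 1, for any choice of splits satisfying (1), post-pruned CovRT satisfies*
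$$\lim_{N\to\infty}\mathbb E\|\hat g(\widehat T)-g^*\|^2=0 .$$

For $y\in\{0,1\}$, $|S_t(\{x_j\le s\})|$ is proportional, within a node, to the gap at $s$ between the two empirical class-conditional distribution functions of $x_j$. The excess error of a plug-in classifier is at most $2\|\hat g-g^*\|$ (Devroye et al., 1996, Theorem 2.2). Compulsory quantile cuts are therefore unnecessary when the covariates have a density.

**Corollary 1 (Classification).** *For binary responses under Assumption 1, the classifier $I\{\hat g(\widehat T)>1/2\}$ built from Kolmogorov–Smirnov splits is Bayes-risk consistent.*

### 4.2. Robustness to Inexact Splits

A small change in one split changes all descendant nodes. In principle such changes could be amplified enough to steer the tree away from an interaction. The next theorem rules this out in the Gaussian limit.

For a large integer $M$, set
$$v=1/M,\qquad L=\lfloor M^{1/100}\rfloor,\qquad \delta=e^{-\sqrt M},\qquad \lambda=\log\log M .$$
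Let $w$ be a bounded additive function of boxes in $[0,1]^d$. A split $z=(j,s)$ of a box $u$ has its threshold in the closed $j$th side of $u$. With $u_L$ the left daughter and $|u|$ the volume, put
$$V^w_u(z)=w(u_L)-\frac{|u_L|}{|u|}w(u),\qquad \|w\|_u=\sup_{\text{boxes }u'\subset u}|w(u')| .$$
A tree on $[0,1]^d$ is *$\delta$-greedy* for $w$ if it splits exactly its nodes of depth less than $L$ and volume at least $v$, and each split $z_u$ satisfies
$$|V^w_u(z_u)|\ge\sup_z|V_u^w(z)|-\delta .$$

Two boxes are *$r$-close* if corresponding endpoints differ by at most $r$. Two splits are $r$-close if they use the same coordinate and their thresholds differ by at most $r$. A *shadow* of $T$ is a tree that splits exactly its nodes of depth less than $L$ and volume at least $2v$, and whose nodes are $\delta$-close to the nodes of $T$ in the same positions.

**Theorem 4 (Stability in white noise).** *Let $W$ be standard Gaussian white noise on $[0,1]^d$. For all large $M$, with probability at least $1-e^{-M}$, there is a list of at most $\exp(M^{2/3})$ trees, determined by $W$, that contains a shadow of every $\delta$-greedy tree for $W$.*

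Describing an arbitrary tree with $M$ cells takes order $M$ bits, even at coarse accuracy. A nearly greedy tree has far less freedom, too little to adapt to a second noise field.

To make this precise, let $\mathcal B$ be the set of pairs $(w,w')$ for which some $(\delta/2)$-greedy tree for $w$ has both of the following properties.

- **(B1)** At least $M^{0.99}$ split nodes $u$ have $\|w\|_u\le\lambda\sqrt v$ and two daughters of volume at least $3v$.
- **(B2)** Every split node $u$ with two daughters of volume at least $v$ satisfies $|V_u^{w'}(z_u)|\le\lambda\|w\|_u+\delta$.

**Proposition 1.** *Let $W,W'$ be independent white noises, and let $\overline{\mathcal B}$ be the closure of $\mathcal B$ in the supremum norm. For all large $M$,*
$$\mathbb P\{(W,W')\in\overline{\mathcal B}\}\le\exp(-M^{0.9}).$$

In the proof of Lemma 1, $w$ scores the coordinates that are being split, and (B2) expresses that a neglected coordinate never wins.

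## 5. Discussion

CovRT finds every interaction without forced cuts, added randomness or noise in the response. The result does not depend on how ties are broken or on finding the exact maximizer. By Theorem 1, a data-driven amount of pruning is essential.

Three limitations remain. First, the theorem gives no rate, and the constants in its proof are enormous. Second, the dimension is fixed. Greedy trees face real obstacles with interactions in high dimensions (Tan et al., 2024). Third, we do not cover singular covariate distributions, such as those supported on curves. The density is what makes the signal vanish along the short sides of a node.

## References

Biau, G., Devroye, L., and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *J. Mach. Learn. Res.*, 9:2015–2033.

Blum, R., Hiabu, M., Mammen, E., and Meyer, J. T. (2023). Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

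Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.*, 50:3415–3438.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Friedman, J. H. (1977). A recursive partitioning decision rule for nonparametric classification. *IEEE Trans. Comput.*, 26:404–408.

Gordon, L. and Olshen, R. A. (1978). Asymptotically efficient solutions to the classification problem. *Ann. Statist.*, 6:515–533.

Ishwaran, H. (2015). The effect of splitting on random forests. *Mach. Learn.*, 99:75–118.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18:191–219.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.*, 119:525–537.

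Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.*, 43:1716–1741.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xu, Z., Cai, Y., and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Zhang, L. and Ma, W. (2026). Covariance-driven regression trees: Reducing overfitting in CART. arXiv:2601.07281.

Zheng, Q.-C., Lyu, S.-H., Zhang, S.-Q., Jiang, Y., and Zhou, Z.-H. (2023). On the consistency rate of decision tree learning algorithms. *PMLR*, 206:7824–7848.

# Appendix

## A. Additional theoretical results

By a smooth increasing transformation, we take each continuous covariate in $[0,1]$. A covariate with $r$ values is replaced by a uniform point in the corresponding one of $r$ equal subintervals. In that coordinate, the tree, $\Gamma$ and $\mathcal H$ use only thresholds that are multiples of $1/r$. Thus $\mathbf x$ has a Lebesgue density $f$ on $[0,1]^p$.

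Constants $c,C>0$ may change between lines and may depend on the distribution, $\mathcal H$, $\alpha$, $B$, $n_{\min}$ and $(\gamma_n)$. Probabilities and expectations are outer ones where needed.

For a box $R$ and $a=0,1,2$, define
$$\nu_a(R)=N\,\mathbb E\{y^aI(\mathbf x\in R)\},\qquad G_a(R)=\sum_{\mathbf x_i\in R}y_i^a-\nu_a(R).$$
The signal, the fluctuation and the local discrepancy at a box $t$ are
$$b_t(H)=\nu_1(t\cap H)-\mu_t\nu_0(t\cap H),\qquad \xi_t=G_1-\mu_tG_0,$$
$$D_\epsilon(t)=\sup\{|G_0(R)|+|G_1(R)|:\ R\subset t,\ P(R)\le\epsilon P(t)\},\qquad D(t)=D_1(t).$$
Centering at $\mu_t$ gives the identity
$$S_t(H)=b_t(H)+\xi_t(t\cap H)-(N_{t\cap H}/N_t)\,\xi_t(t).\tag{4}$$
If $D(t)\le n(t)/2$ and $|\mu_t|\le C$, it follows that
$$S_t(H)=b_t(H)+\xi_t(t\cap H)-P(H\mid t)\,\xi_t(t)+O\{D(t)^2/n(t)\}.\tag{5}$$

For a set $J$ of continuous coordinates, call $t$ *$J$-flat* if
$$\Big|\nu_a(R')-\frac{|R'|}{|R|}\nu_a(R)\Big|\le1,\qquad a=0,1,2,$$
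for all boxes $R'\subset R\subset t$ that differ only in coordinates in $J$. Flatness passes to sub-boxes. It gives $|b_t(H)|\le1+|\mu_t|$ for splits in $J$.

A box has *size* $n$ if $n\le n(t)<2n$. The *mass* of a collection of nodes is the expected $P$-measure of their union. A family of boxes is *separated* if its members lie in distinct leaves of some axis-aligned binary tree. The maximal members of any collection of nodes are separated.

**Lemma 2 (Inner approximation).** *For $m\ge1$ and $0<\epsilon\le1/2$, there is a deterministic collection of at most $\epsilon^{-Cm}$ families of disjoint boxes with the following property. Every separated family of at most $m$ boxes extends to a partition $(t_i)$ into at most $(2p+1)m$ boxes, for which the collection contains a family $(R_i)$ with $R_i\subset t_i$ and $\sum_iP(t_i\setminus R_i)\le\epsilon$.*

*Proof.* Keep only the splits that separate members of the family, and then cut out each member with $2p$ further splits. This gives a tree with at most $m_1=(2p+1)m$ leaves.

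Let $\theta=1/\lceil m_1/\epsilon\rceil$. Starting at the root, assign to each node an inner box whose measure is a multiple of $\theta$. At each split, divide the current inner box at the true threshold. Then shrink each part, away from that threshold, to the smallest slab whose measure is its own measure rounded down to a multiple of $\theta$. The loss is $0$ or $\theta$, so the total loss is at most $\epsilon$.

The inner boxes are determined by the shape of the tree, the coordinates, the losses and the measures at the leaves. The number of possibilities is at most $C^{m_1}\binom{1/\theta+m_1}{m_1}\le\epsilon^{-Cm}$. ∎

**Lemma 3 (Fluctuations).** *There is $c_0\in(0,1/2]$ such that, for $1\le m\le N$ and $0<\epsilon\le1$,*
$$\mathbb E\sup\sum_iD_\epsilon(t_i)\le C\sqrt{mN}\,(\epsilon+m/N)^{c_0},$$
*where the supremum is over separated families of at most $m$ boxes. The constants depend only on $p$, $q$ and a bound for $\mathbb E|y|^q$. Consequently, the nodes of size $n$ with $D_\epsilon(t)>s\sqrt n$ have mass at most $C(\epsilon+1/n)^{c_0}/s$.*

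*Proof.* It suffices to bound the empirical process over the functions $y^a\sum_i\pm I(\mathbf x\in R_i)$, where $a\in\{0,1\}$ and the $R_i$ are separated with total measure at most $\epsilon$. These have envelope $F=1+|y|$ and, by Hölder's inequality, $L_2$ norm at most $C\epsilon^{1/2-1/q}$. Lemma 2 gives the bracketing bound $\log N_{[\,]}(r)\le Cm\log(C/r)$.

For a class with $L_2$ norms below $r$, Lemma 19.34 of van der Vaart (1998) bounds the expected supremum of the $\sqrt N$-normalized empirical process by a constant times
$$\int_0^r\sqrt{1\vee\log N_{[\,]}(s)}\,ds+\sqrt N\,\mathbb E\Big[F\,I\Big\{F>\frac{r\sqrt N}{\sqrt{1\vee\log N_{[\,]}(r)}}\Big\}\Big].$$
Here this is at most
$$C\sqrt m\,\Big[r\sqrt{\log(C/r)}+(m/N)^{q/2-1}\big\{r/\sqrt{\log(C/r)}\big\}^{1-q}\Big].$$
Take $r=C(\epsilon+m/N)^c$ with $c$ small. The last assertion follows from Markov's inequality, since at most $N/n$ disjoint nodes have size $n$. ∎

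Let $\mathbb P_{\rm Poi}$ denote the law of a sample with a Poisson($N$) number of observations.

**Lemma 4 (From fixed boxes to selected nodes).** *Let $2\le n\le N$, $0<\epsilon\le1/2$ and $\Lambda\ge1$. For each box $R$, let $E(R)$ be an event determined by the observations in $R$, with $\mathbb P_{\rm Poi}\{E(R)\}\le\epsilon^\Lambda$. Consider the nodes $t$ of size $n$ such that $E(R)$ holds for every box $R\subset t$ with $P(R\mid t)\ge1-\epsilon$. Their mass is at most*
$$C/\Lambda+\epsilon+3\sqrt N\,\epsilon^{4N/n}.$$

*Proof.* Apply Lemma 2 to the maximal such nodes, with $m=\lceil N/n\rceil$ and accuracy $\epsilon^2$. Those that lose more than a fraction $\epsilon$ of their measure have total measure at most $\epsilon$.

Under $\mathbb P_{\rm Poi}$, the events in one approximating family are independent. More than $C'm/\Lambda$ of them occur with probability at most $2^{(2p+1)m}\epsilon^{C'm}$. For $C'$ large, the union over all families has probability at most $\epsilon^{4m}$. Conditioning on the sample size being $N$ multiplies this by at most $3\sqrt N$. Finally, each node has measure at most $2n/N$. ∎

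**Lemma 5 (Small scores are unlikely).** *Let $R$ be a fixed box with $n/2\le n(R)\le2n$, $\operatorname{Var}(y\mid R)\ge\alpha$ and $\mathbb E(|y|^q\mid R)\le2B$. For a continuous coordinate $j$ and $n^{-1/2}\le r\le1$,*
$$\mathbb P_{\rm Poi}\Big\{\max_s|S_R(\{x_j\le s\})|\le r\sqrt n\Big\}\le Ce^{-c/r^2}.$$

*Proof.* The moment bounds give $a>0$ such that, for every real $z$, one of the events $y\ge z+a$ and $y\le z-a$ has conditional probability at least $a$. Fix $z$ and suppose it is the first; the other case is symmetric. Cut $R$ along coordinate $j$ into $k$ slabs, each with an expected number at least $an/(2k)$ of such observations.

In one slab, condition on the other observations and on the infinite sequence of responses from which these observations are drawn. At most $6r\sqrt n/a+1$ values of their Poisson count put the slab sum of $y_i-z$ in $[-3r\sqrt n,3r\sqrt n]$. This has probability at most $Cr\sqrt k$, which is at most $1/2$ for $k=\lfloor c/r^2\rfloor$. The slabs are independent.

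If the event in the lemma occurs, $N_R\le4n$, and $|\bar y_R-z|\le r/(4\sqrt n)$, then all $k$ sums lie in that interval. Outside probability $C2^{-k}+Ce^{-cn}$, Chebyshev's inequality and Poisson tails give $n/4\le N_R\le4n$ and $|\bar y_R-\mu_R|\le2^{k/2}/\sqrt n$. A union bound over $C2^{k/2}/r$ values of $z$ finishes the proof. ∎

Fix $\beta<1$ with $\beta(1-1/q)>1/2$.

**Lemma 6 (Balance).** *Let $C\le n\le N$ and $1/n\le\rho\le1/2$. Consider the live nodes of size $n$ that have a daughter of conditional measure at most $\rho$.*

*(a) If $\rho=n^{-\beta}$, their mass is at most $C\rho^c$.*

*(b) For fixed $n$ and $\rho$, those that are flat in their splitting coordinate have mass at most $C\rho^c+o(1)$ as $N\to\infty$.*

*Proof.* We may assume $\rho$ is small. By Lemma 3, outside mass $C\rho^c$,
$$D(t)\le\rho^{-1/8}\sqrt n,\qquad D_\rho(t)\le\rho^{c_0/2}\sqrt n .$$
Let $H$ define the small daughter. In case (a), Hölder's inequality gives $|b_t(H)|\le Cn\rho^{1-1/q}\le C\rho^c\sqrt n$. In case (b), $|b_t(H)|\le C$. Hence (5) and (1) give $\Gamma(t)\le C\rho^c\sqrt n$.

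Let $R\subset t$ have $P(R\mid t)\ge1-\rho$. It satisfies the hypotheses of Lemma 5. Take any continuous coordinate $j$ in case (a), and the splitting coordinate in case (b). Compare (5) for $R$ and $t$ at any threshold in coordinate $j$. Since $t\setminus R$ is a union of at most $2p$ boxes, the stochastic terms differ by at most
$$C\{D_\rho(t)+\rho^{1/2}D(t)+D(t)^2/n\}.$$
The signals differ by at most $Cn\rho^{1-1/q}$ in case (a), and both are bounded in case (b). Thus
$$\max_s|S_R(\{x_j\le s\})|\le C\rho^c\sqrt n,$$
where we may take $c\le1/2$.

By Lemma 5, this holds for some $j$ with Poisson probability at most $\rho^\Lambda$, where $\Lambda=\rho^{-c}$. Apply Lemma 4 with $\epsilon=\rho$. Its last term tends to zero in case (b). In case (a) it is at most $3N^{1/2-4\beta}\le3\rho$, because $n^{N/n}\ge N$ for $3\le n\le N$. ∎

## B. Proof of the main results

The proofs of Theorem 4 and Proposition 1, given last, use none of the other results.

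### B.1. Proof of Theorem 1

Let $k_N=\sqrt{N/m_N}$. Choose $N_i\to\infty$ with $\sum_ik_{N_i}^{-1/4}<\infty$. Let $\psi_l$ equal $1$ on the left half, and $-1$ on the right half, of each dyadic interval of length $2^{-l}$. Set
$$g_3=\sum_{l\ge0}a_l\psi_l,\qquad a_l=\sum_i(2^l/N_i)^{1/4}\,I(2^l\le4N_i/k_{N_i}).$$
Then $\sum_la_l<\infty$, so $g_3$ is bounded.

Take $N=N_i$ and a slab $t=[0,1]^2\times I$ with $n(t)\ge k_N$. The interval $I$ contains a dyadic interval of length $2^{-l}\ge|I|/4$, and $a_l\ge n(t)^{-1/4}$. The second difference of $b_t$ at its endpoints and midpoint has absolute value $Na_l2^{-l}$. Hence some split on $x_3$ has $|b_t|\ge n(t)^{3/4}/16$. All splits on $x_1$ and $x_2$ have $b_t=0$.

By (4) and (1), for large $N$ the slab is split on $x_3$ unless $D(t)\ge c\,n(t)^{3/4}$. Summing Lemma 3 over dyadic sizes, these exceptions have mass at most $Ck_N^{-1/4}$.

In a subtree with at most $m_N$ leaves, nodes with $n(t)<k_N$ cover measure at most $m_Nk_N/N\to0$. All but a vanishing expected measure of points therefore lie in leaves that are slabs, uniformly over such subtrees. On a slab, every constant has conditional squared error at least one. ∎

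### B.2. Proof of Lemma 1

If all covariates are finite-valued, then with probability tending to one each leaf contains a single atom of the original design. Such a leaf has $n(t)>k$ and is not live. We may thus assume that some covariate is continuous, so that every node with $N_t>n_{\min}$ is split.

Let $X\sim P$ be independent of the data. Suppose that along a subsequence $X$ survives with probability at least $\eta>0$. We choose, in this order, a large $Q$, a large $M$, a small $\zeta$ and a large $K_1$, and then let $N\to\infty$. Put $\epsilon=\delta^{4/c_0}\le\delta^8$. A probability is *negligible* if these choices make it smaller than $\eta/100$.

Let $t_K(X)$ be the first node on the path of $X$ with $n(t)\le K$, or the leaf if there is none. For large $K$, the latter case has probability at most $CK^{-1/2}$, by Lemma 3 summed over dyadic sizes.

**Step 1: A range of sizes in which almost only flat coordinates are cut.**

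Let $F=f\cdot\mathbb E(y^a\mid\mathbf x)$ for $a\in\{0,1,2\}$. For a box $t$, let $\Pi_tF$ be the average of $F$ over those sides of $t$ that have length at most $h$. Approximating $F$ in $L_1$ by a continuous function shows that
$$\sum_t\int_t|F-\Pi_tF|\le\omega(h)$$
for every disjoint family of boxes, where $\omega(h)\to0$ as $h\to0$. A box that is not flat in these sides has an integral above $1/N$ for some $a$. Disjoint boxes of this kind with $n(t)\le K$ therefore have total measure at most $3K\omega(h)$.

Consequently, for each $K\ge K_1$ and all small enough $h$, the following holds outside probability $\zeta$, for every $N$:

> (F) The sides of $t_K(X)$ of length at most $h$ belong to continuous coordinates and contain no threshold from $\mathcal H$, and the node is flat in these coordinates.

Choose $K_1<K_2<\cdots$ and corresponding $h_1>h_2>\cdots$, with the growth of $K_\ell$ specified below. For each $j$, the events that side $j$ of $t_{K_\ell}(X)$ has length at most $h_\ell$ decrease with $\ell$. Hence, for some $\ell\le\lceil p/\zeta\rceil$, the sets of short sides at levels $\ell$ and $\ell+1$ agree outside probability $\zeta$. Let $J$ be the set at level $\ell+1$.

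Along the path of $X$, let $\pi_j$ be the product of $P(\text{daughter}\mid\text{parent})$ over the splits in coordinate $j$. Given the data, the length of side $j$ divided by $\pi_j$ is a nonnegative supermartingale starting at one. Outside a further probability $p\zeta$, we thus have $\pi_j\ge\zeta h_\ell$ at $t_{K_\ell}(X)$ for every $j\notin J$.

Attach to each step $t\to t'$ of the path the interval $(\log n(t'),\log n(t)]$. Above $\log K_\ell$, the intervals of steps outside $J$ then have total length at most
$$A_\ell=p\log\{1/(\zeta h_\ell)\}.$$
Take $K_{\ell+1}$ so large that $[\log K_\ell,(1-\beta)\log(K_{\ell+1}/2)]$ contains more than $A_\ell/(\zeta\epsilon)$ disjoint windows of the form $[\log K-3\log M,\ \log K]$. By averaging, one of these windows overlaps the steps outside $J$ in length at most $\epsilon$, outside a further probability $\zeta$.

Fix this $K$. There are finitely many choices of $(\ell,K)$, so we may assume they are constant along the subsequence. Call a point *calm* if (F) holds at level $\ell+1$ and the overlap is at most $\epsilon$. Then
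$$\mathbb P(X\text{ is not calm})\le(p+3)\zeta.\tag{6}$$

**Step 2: Regular paths and their starting nodes.**

Put $K'=\lambda K/M$. For a calm surviving $X$, outside negligible probability,
$$\kappa/Q\le n(t_\kappa(X))\le\kappa\qquad\text{for }\kappa\in\{K,K'\}.\tag{7}$$
Indeed, if the lower bound fails, calmness forces the last step to use a coordinate in $J$. The parent is live and has size $n=2^a\kappa$ for some integer $a\ge0$. The daughter has conditional measure at most $2^{-a}/Q$. If $n\ge\kappa^{1/(1-\beta)}$, apply Lemma 6(a). Otherwise the parent lies in $t_{K_{\ell+1}}(X)$ and is flat, so apply Lemma 6(b). Summing over $a$ gives $CQ^{-c}+C\kappa^{-c}+o(1)$.

By Lemmas 3 and 6(b), the following also hold along the path, outside negligible probability.

- Each split in $J$ with $K'/(2Q)\le n(t)\le K$ has two daughters of conditional measure at least $M^{-1/200}$. This involves $O(\log M)$ dyadic sizes.
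- Each split in $J$ with $K'/(2Q)\le n(t)\le K'$ has two daughters of conditional measure at least $\lambda^{-1/2}$, and $D(t)\le\lambda^{1/4}\sqrt{K'}$. This involves $O(\log Q)$ dyadic sizes.

Call a calm surviving point with all these properties *good*. Call a node $t_0=t_K(X)$ *selected* if

- its good points have conditional measure at least $\eta/4$;
- its points that are not calm have conditional measure less than $M^{-2}$;
- $D(t_0)\le M\sqrt K$ and $D_{3\epsilon}(t_0)\le\delta^2\sqrt K$.

The first requirement discards good points of probability at most $\eta/4$. The second discards negligible probability by (6), and the third does so by Lemma 3. Hence
$$\text{the selected nodes have mass at least }\eta/2.\tag{8}$$
From now on constants may depend on $Q$, but not on $M$ or $K$.

**Step 3: Selected nodes produce pairs in $\mathcal B$.**

Fix a selected $t_0$. It is live and $J$-flat, and $K/Q\le n(t_0)\le K$. The set $J$ is nonempty because calm points descend from $t_0$ to size $K'$. By (F), the half-space $H_0$ in (3) uses a coordinate outside $J$.

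Let $R\subset t_0$ be any box with $P(R\mid t_0)\ge1-\epsilon$. It is $J$-flat and satisfies the definition of liveness with $H_0$, $\alpha/2$ and $2B$. Rescale its sides in $J$ to $[0,1]^J$. For a box $u\subset[0,1]^J$, let $[u]\subset R$ be the corresponding cylinder. Define
$$\sigma^2=N\,\mathbb E\{(y-\mu_R)^2I(\mathbf x\in R)\},\qquad \vartheta=\sigma^{-2}N\,\mathbb E\{(y-\mu_R)^2I(\mathbf x\in R\cap H_0)\},$$
$$w(u)=\frac{\xi_R([u])}{\sigma},\qquad w'(u)=\frac{\xi_R([u]\cap H_0)/\sigma-\vartheta w(u)}{\sqrt{\vartheta(1-\vartheta)}}.\tag{9}$$
Here $cK\le\sigma^2\le CK$ and $c\le\vartheta\le1-c$. We claim that $(w,w')\in\mathcal B$.

*The projected tree.* For a descendant $t$ of $t_0$, let $u(t)$ be the rescaled intersection of the $J$-sides of $t$ with those of $R$. Define *followed* nodes recursively, starting with $t_0$. At a split outside $J$, follow the daughter of larger measure. At a split in $J$ preceded by fewer than $L$ such splits from $t_0$, follow each daughter $t'$ with $|u(t')|\ge v$. We show by induction that every followed node satisfies
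$$P(t\,\triangle\,[u(t)])\le3\epsilon P(t_0),\tag{10}$$
that it is split, and that a split outside $J$ has a daughter of conditional measure at most $\epsilon$.

The statements for the parent, together with flatness, give $P(t\mid t_0)\ge v/3$. Since $D(t_0)\le M\sqrt K$, we have $N_t\ge n(t)/2>n_{\min}$, so $t$ is split. Also $t$ contains a calm point, and the window contains $[\log n(t)-\log M,\ \log n(t_0)]$. Calmness then gives the assertion about a split outside $J$. It also shows that the conditional measures at earlier such splits from $t_0$ have product at least $e^{-\epsilon}$.

Let $\tilde t$ have the $J$-sides of $t$ and the other sides of $t_0$. The ratio $P(t)/P(\tilde t)$ equals that product, up to a factor $1+O(M/K)$ for each of at most $L$ splits in $J$. It is therefore at least $1-2\epsilon$. Since $[u(t)]=\tilde t\cap R$, this proves (10).

Contracting the splits outside $J$ now gives a tree on $[0,1]^J$ that splits exactly its nodes of depth less than $L$ and volume at least $v$. A threshold outside a side of $u(t)$ is moved to the nearest endpoint.

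*The projected tree is nearly greedy.* Write $\approx$ for equality up to $C\delta^2$, with $K_1$ large given $M$. Let $t$ be followed and $u=u(t)$. The set in (10) is a union of at most $4p$ boxes, each controlled by $D_{3\epsilon}(t_0)$. Moreover,
$$|\mu_t-\mu_R|\le CM\epsilon^{1/2}+CM/K .$$
So (5) gives, for every half-space $H$,
$$\frac{S_t(H)}\sigma\approx\frac{b_t(H)+\xi_R([u]\cap H)}{\sigma}-P(H\mid t)\,w(u).\tag{11}$$
For a split $z$ in $J$, flatness and (10) reduce the right side to $V_u^w(z)$, up to the same error. These values are $O(M)$, and $M\gamma_{N_t}\le\delta^2$. Thus, by (1), whenever $t$ is split in $J$,
$$\Gamma(t)/\sigma\approx|V^w_u(z_u)|\approx\sup_z|V_u^w(z)|\le2\|w\|_u.\tag{12}$$
In particular the projected tree is $(\delta/2)$-greedy.

*Property (B2).* Let $t$ be a split node of the projected tree whose two daughters have volume at least $v$. Let $t'$ be its left daughter in $T_{\max}$, and put $\pi=|t'|/|t|$. For $H$ in a coordinate outside $J$, flatness gives
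$$b_{t'}(H)=\pi b_t(H)+O(1),\qquad P(H\mid t')=P(H\mid t)+O(M/K).$$
Also $\pi=|u_L|/|u|+O(M\epsilon+M/K)$. The signals therefore cancel in (11):
$$\frac{S_{t'}(H)-\pi S_t(H)}{\sigma}\approx\frac{\xi_R([u_L]\cap H)-\frac{|u_L|}{|u|}\xi_R([u]\cap H)}{\sigma}-P(H\mid t)V^w_u(z_u).\tag{13}$$

We first deduce that
$$\Gamma(t')/\sigma\le2\|w\|_u+C\delta^2.\tag{14}$$
If $t'$ is split in $J$, this follows from (12). Otherwise, let $H$ define its smaller daughter. Then $P(H\mid t)\le2\epsilon$, so the right side of (13) is $\approx0$, by (10) and the bound on $D_{3\epsilon}(t_0)$. Hence $|S_{t'}(H)|\le\Gamma(t)+C\delta^2\sigma$, and (1) and (12) give (14).

Now take $H=H_0$. By (9), the right side of (13) equals
$$\sqrt{\vartheta(1-\vartheta)}\,V_u^{w'}(z_u)+\{\vartheta-P(H_0\mid t)\}V_u^w(z_u).$$
Bounding the left side by (12) and (14) yields
$$\sqrt{\vartheta(1-\vartheta)}\,|V_u^{w'}(z_u)|\le6\|w\|_u+C\delta^2 .$$
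This proves (B2) for large $M$.

*Property (B1).* Take a good point $x\in t_0$, and let $t$ be the first node at or below $t_{K'}(x)$ on its path that is split in $J$. By (7) and calmness, $K'/(2Q)\le n(t)\le K'$. At most $2M^{1/200}\log M<L$ splits in $J$ lie between $t_0$ and $t$. A calm point takes the larger daughter at the other splits. Using (10), every node on this part of the path is therefore followed; in particular, $t$ exists.

The two projected daughters of $t$ have volume at least $c\lambda^{1/2}v\ge3v$. Furthermore,
$$\|w\|_{u(t)}\le CD(t)/\sigma+C\delta^2\le C\lambda^{3/4}\sqrt v\le\lambda\sqrt v .$$
Each such node has $P(t\mid t_0)\le Q\lambda v$, and together they cover the good points of $t_0$. There are thus at least $\eta M/(4Q\lambda)\ge M^{0.99}$ of them. The claim follows.

**Step 4: Such pairs are rare.**

Let $E(R)$ be the event that $K/(2Q)\le n(R)\le K$ and that the pair (9) belongs to $\mathcal B$ for some $J$ and $H_0$ for which $R$ has the flatness and liveness properties of Step 3. The number of choices of $(J,H_0)$ is bounded.

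Under $\mathbb P_{\rm Poi}$, flatness gives
$$\operatorname{Cov}\{w(u),w(u')\}=|u\cap u'|+O(1/K).$$
The same holds for $w'$, and the cross-covariances are $O(1/K)$. Along any sequence of such boxes with $K\to\infty$, the moment bound and Lyapunov's theorem give finite-dimensional convergence to two independent white noises.

For asymptotic equicontinuity, condition on $N_R$ and apply Lemma 3 with $m=1$ to the law conditional on $R$. The remaining term is $(N_R-n(R))/\sigma=O_P(1)$ times a deterministic, asymptotically equicontinuous function. Thus the convergence holds in the supremum norm.

By the portmanteau theorem and Proposition 1, for $K_1$ large and uniformly in $R$ and $N$,
$$\mathbb P_{\rm Poi}\{E(R)\}\le C\exp(-M^{0.9})\le\epsilon^{M^{1/3}},$$
since $\log(1/\epsilon)=4\sqrt M/c_0$. By Step 3 and Lemma 4, applied to $O(\log Q)$ sizes, the selected nodes have mass at most $C(M^{-1/3}+\epsilon)+o(1)$. For large $M$ this contradicts (8). ∎

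### B.3. Proof of Theorem 2

Fix $\eta>0$. Choose $\mathcal H$ so that some function $g_0$, constant on the cells of the grid it generates, has $\|g_0-g^*\|^2\le\eta$. Let $T^*$ be the subtree that stops at the first node that is not live or has $n(t)\le k$. Call a leaf *large* if it is not live and $n(t)>k$. All points outside the large leaves survive.

There are at most $N/k$ large leaves, and every other leaf contains an observation. Lemmas 1 and 3 therefore give
$$\mathbb E|T^*|/N\le1/k+Ck^{-1/2}+o(1).\tag{15}$$

Call a large leaf *resolved* if $\mathbb E(|y|^q\mid t)\le B$. The other large leaves have total measure at most $\mathbb E|y|^q/B$. In a resolved leaf $t$, each member of $\mathcal H$ has a side on which the expectation in (3) is less than $\alpha$. Removing these sides leaves a possibly empty box $t'$ inside one grid cell.

Put $\theta=|\mathcal H|\alpha$ and $\pi=P(t'\mid t)$. Let $\Delta=\mu_{t'}-\mu_t$, with $\Delta=0$ if $\pi=0$. Then
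$$\mathbb E\{(g^*-\mu_t)^2I(\mathbf x\notin t')\mid t\}\le\theta,\qquad \pi|\Delta|\le\sqrt\theta,\qquad \pi|\Delta|^q\le2^qB .$$
Interpolating between the last two bounds gives $\pi\Delta^2\le C_B\theta^{(q-2)/(2q-2)}$. Hence
$$\sum_{t\text{ resolved}}P(t)\operatorname{Var}(g^*\mid t)\le\eta+\theta+C_B\theta^{(q-2)/(2q-2)} .$$

Let $h=\mu_t$ on each resolved leaf $t$, and $h=0$ elsewhere. Choose $B$ large and then $\alpha$ small. Since $(g^*)^2$ is integrable, Lemma 1 gives $\mathbb E\|h-g^*\|^2\le3\eta+o(1)$ for every fixed $k$.

The function $h$ is constant on the leaves of $T^*$, so $\widehat{\mathcal R}(\hat g(T^*))\le\widehat{\mathcal R}(h)$. Also,
$$\widehat{\mathcal R}(h)-\mathcal R(h)=\frac1N\sum_i(y_i^2-\mathbb Ey^2)+\frac1N\sum_{t\text{ resolved}}\{\mu_t^2G_0(t)-2\mu_tG_1(t)\}.\tag{16}$$
By Lemma 3, the expectation of (16) is at most $C_Bk^{-1/2}$. Combine this with (15), and let $N\to\infty$, then $k\to\infty$, then $\eta\to0$. ∎

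### B.4. Proof of Theorem 3

Fix $r\in(2,q)$. We first show that
$$\sup_N\ \mathbb E\max_{T\subset T_{\max}}\int|\hat g(T)|^r\,dP<\infty.\tag{17}$$
For $1\le k\le N$, let $u_k=C_1(k/N)\log(eN/k)$. Suppose a separated family of at most $k$ boxes contains $k$ observations and has measure above $u_k$. Lemma 2, with accuracy $u_k/2$, gives an inner family of measure at least $u_k/2$, among at most $(eN/k)^{Ck}$ candidates. By Chernoff's bound, each such candidate contains at most $k$ observations with probability at most $e^{-Nu_k/16}$. For any prescribed $A$, we can thus choose $C_1$ so that no such family exists, for any $k$, outside probability $N^{-A}$.

Let $Y=N^{-1}\sum_i|y_i|^q$. By Jensen's inequality, the leaves on which $|\hat g(T)|>s$ contain a fraction at most $Y/s^q$ of the sample. On the above event, for $r<r'<q$,
$$P\{|\hat g(T)|>s\}\le C(Y/s^q)^{r'/q},$$
and hence $\int|\hat g(T)|^rdP\le CY^{r/q}$. Off that event, use $|\hat g(T)|^q\le NY$ and Hölder's inequality with $A$ large. This proves (17). The same bound for the empirical measure follows from Jensen's inequality.

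Fix $a\ge1$. Theorem 2 gives
$$\limsup_N\mathbb E\,\widehat{\mathcal R}(\hat g(T_a))\le\mathcal R(g^*),\qquad \limsup_N\mathbb P(|T_a|>N/\sqrt a)\le C/\sqrt a .$$
By (17), clipping predictions to $[-s,s]$, with $s\ge1$, changes each risk by at most $Cs^{1-r/2}$ in expected absolute value. On $\{|T_a|\le N/\sqrt a\}$, compare the clipped risks by the expansion in (16) and Lemma 3. On the complement, use Hölder's inequality. We obtain
$$\limsup_N\mathbb E\,\mathcal R(\hat g(T_a))\le\mathcal R(g^*)+C\big\{s^{1-r/2}+s^2a^{-1/4}+a^{-(1-2/r)/2}\big\}.\tag{18}$$

For the validation step, truncate the squared loss at a level $s'$. Conditional on the training data, Hoeffding's inequality bounds the expected largest deviation over the at most $N$ candidates by $Cs'\sqrt{\log(2N)/N'}$. Truncation only lowers the validation error of $\widehat T$, which is at most that of $T_a$. Using (17) again,
$$\mathbb E\,\mathcal R(\hat g(\widehat T))\le\mathbb E\,\mathcal R(\hat g(T_a))+Cs'\sqrt{\log(2N)/N'}+C(s')^{1-r/2}.$$
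Insert (18), and let $N\to\infty$, then $a\to\infty$, then $s,s'\to\infty$. Since $\mathcal R(g)-\mathcal R(g^*)=\|g-g^*\|^2$, the theorem follows. ∎

### B.5. Proof of Theorem 4

The proof is a quantitative, whole-tree analogue of the uniqueness of Gaussian maximizers (Kim and Pollard, 1990). It uses the standard device of exposing the randomness in two rounds. Put
$$\Theta=\delta^{-1/L},\qquad r_\ell=\delta^2\Theta^\ell\quad(0\le\ell\le L).$$
Then $r_0=\delta^2$, $r_L=\delta$ and $\log\Theta\ge M^{0.49}$. We write $V_u$ for $V_u^W$.

**Step 1: Regularity.** Outside probability $e^{-cM^2}$, the following hold for all $r\in[\delta^2,1]$.

- **(G1)** If $u,u'$ are $r$-close, then $|W(u)-W(u')|\le M\sqrt r$. If also $|u|,|u'|\ge v/3$ and $z,z'$ are $r$-close, then $|V_u(z)-V_{u'}(z')|\le M^3\sqrt r$.
- **(G2)** Let $|u|\ge v/2$, let $I$ be a closed subinterval of side $j$ of $u$, and fix a sign. The points of $I$ where $\pm V_u(j,\cdot)$ is within $M^5\sqrt r$ of its maximum on $I$ can be covered by $M^{15}$ intervals of length $r$.

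For (G1), the increments of $W$ have variance at most $Cr$ and expected supremum at most $C\sqrt{r\log(2/r)}$. Gaussian concentration and a union over dyadic $r$ give the first assertion, and in particular $|W(u)|\le M$. The second assertion follows from the first.

Suppose (G1) holds and (G2) fails. Round the endpoints of $u$ and $I$ inward to a grid of mesh $\delta^2$, and round $r$ down to a power of two. Round the slope of the linear term in $V_u(j,\cdot)$, which is at most $2M^2$ in absolute value, to a multiple of $\delta$. There are $e^{O(\sqrt M)}$ possible outcomes. Each defines a Brownian motion $Z$ with deterministic drift and variance rate at least $v/3$, on a fixed interval. For one of them, $Z$ is within $\Delta=2M^5\sqrt r$ of its maximum at $M^2+1$ times that are at least $M^{12}r$ apart.

Fix one outcome. Reversing time if necessary, assume the drift is nonnegative, and start $Z$ at zero. On (G1), its maximum lies in $[h,h+\Delta)$ for one of $e^{O(\sqrt M)}$ values $h\in\Delta\mathbb Z$. For fixed $h$, repeatedly wait until $Z\ge h-\Delta$, and then observe its increment over the next $M^{12}r$ units of time. The first $M^2$ such increments must all be at most $2\Delta$. Their standard deviation is much larger than $\Delta$, so by the strong Markov property this has probability at most $(3/4)^{M^2}$. A union bound proves (G2).

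Taking $r=M^{-17}$ in (G2) shows that $\sup_z|V_u(z)|\ge M^{-4}$ whenever $|u|\ge v/2$. Otherwise a whole side, of length at least $v/2$, would be covered by intervals of total length $M^{-2}$. By (G1), a split with $|V_u(z)|\ge M^{-4}/2$ is at least $M^{-15}$ from both ends of its side. Call such a split *interior*.

**Step 2: The list.** For $|u|\ge2v$ and $\ell<L$, consider the splits with
$$|V_u(z)|\ge\sup|V_u|-M^4\sqrt{r_\ell}.$$
By a fixed rule, choose among them a maximal set $\mathcal C_\ell(u)$ in which thresholds in the same coordinate are at least $r_{\ell+1}/2$ apart. By (G2), $|\mathcal C_\ell(u)|\le2dM^{15}$. The list consists of all trees that split each node $u$ of depth $\ell<L$ and volume at least $2v$ at a member of $\mathcal C_\ell(u)$, and split no other node.

Let $T$ be $\delta$-greedy. We construct a listed tree whose nodes of depth $\ell$ are $r_\ell$-close to those of $T$. Suppose this holds at a node $u$ with $|u|\ge2v$ and $\ell<L$. The corresponding node of $T$ has volume at least $v$, so it is split. Move its threshold by at most $r_\ell$ into the side of $u$. By (G1), the resulting split is within
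$$\delta+2M^3\sqrt{r_\ell}\le M^4\sqrt{r_\ell}$$
of optimal for $u$. It is therefore $(r_{\ell+1}/2)$-close to a member of $\mathcal C_\ell(u)$. Using that member makes the daughters $r_{\ell+1}$-close. Hence $T$ has a shadow in the list.

Call a node *tied* if $|\mathcal C_\ell(u)|\ge2$. It remains to show that every listed tree has at most $M^{0.6}$ tied nodes at each depth. Generating a listed tree then involves at most $M^{0.61}$ nontrivial choices, so the list has at most
$$(2dM^{15})^{M^{0.61}}\le\exp(M^{2/3})$$
members.

**Step 3: Candidates determined by most of the noise.** Write
$$W=\sqrt{1-\tau^2}\,W_0+\tau W_1,\qquad \tau=\Theta^{-1/4},$$
with independent white noises $W_0,W_1$. We may assume (G1) and (G2) for all three fields.

For $|u|\ge v$ and $\ell<L$, we construct from $W_0$ alone a set $\mathcal D_\ell(u)$ of at most $2dM^{60L}$ splits. It will contain a split $r_\ell$-close to every $z$ satisfying
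$$|V_u(z)|\ge\sup|V_u|-2M^4\sqrt{r_\ell}.\tag{19}$$
Fix a coordinate and a sign for $V_u(z)$, and start with the whole side and $h=1$. Given an interval $I$ of length at most $h$, put $h'=\max(\tau^2h,r_\ell)$. By (G1), the contribution of $\tau W_1$ to $V_u$ varies by at most $M^3\sqrt{h'}$ on $I$. So any $z\in I$ satisfying (19) with this sign is within $M^5\sqrt{h'}$ of maximizing $\pm V_u^{W_0}$ on $I$.

By (G2), such points lie in $M^{15}$ intervals of length $h'$ determined by $W_0$. Repeat within each of them. Since $\tau^{8L}=\delta^2$, the length reaches $r_\ell$ after at most $4L$ rounds. Take one split from each final interval.

An *auxiliary tree* splits each node $u$ of depth $\ell<L$ and volume at least $v$ at a member of $\mathcal D_\ell(u)$. It has at most $LM$ split nodes. The auxiliary trees are determined by $W_0$, and their number is at most
$$(2dM^{60L})^{LM}\le\exp(M^{1.03}).$$
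By the induction of Step 2, each listed tree has an auxiliary tree whose corresponding nodes of depth $\ell$ are $r_\ell$-close to its own.

Suppose a listed node is tied. By (G1), the corresponding auxiliary node $u$ has two interior splits $z,z'\in\mathcal D_\ell(u)$ that are not $(r_{\ell+1}/4)$-close and satisfy, for some sign,
$$|V_u(z)\pm V_u(z')|\le3M^4\sqrt{r_\ell}.\tag{20}$$

**Step 4: The remaining noise breaks ties.** Condition on $W_0$. Fix an auxiliary node $u$, a sign, and two splits that are not $(r_{\ell+1}/4)$-close and are at least $M^{-15}$ from the ends of their sides. The variable in (20) is normal with variance
$$\tau^2|u|\operatorname{Var}(I_A-I_{A'}).$$
Here $A,A'$ are daughters of the two splits, and the variance is under the uniform law on $u$.

Let $a,b$ be the relative volumes of $A\setminus A'$ and $A'\setminus A$. Then $1-a,1-b\ge M^{-15}$. Also $a+b\ge r_{\ell+1}/4$. This follows from separation if $A,A'$ have the same coordinate and orientation, and otherwise $a+b\ge M^{-30}$. Hence
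$$\operatorname{Var}(I_A-I_{A'})\ge a(1-a)+b(1-b)\ge M^{-15}r_{\ell+1}/4 .$$
So (20) has conditional probability at most
$$CM^{12}\tau^{-1}\sqrt{r_\ell/r_{\ell+1}}=CM^{12}\Theta^{-1/4}.$$
A union over pairs and signs gives at most $\Theta^{-1/5}$ per node, since $L\log M=o(\log\Theta)$.

At a given depth of an auxiliary tree there are at most $M$ split nodes. They are disjoint, so their events are independent given $W_0$. The probability that more than $M^{0.6}$ of them occur, at some depth of some auxiliary tree, is at most
$$\exp(M^{1.03})\,L\,2^M\exp(-M^{1.09}/5)\le e^{-2M}.$$
Together with Step 1, this proves the theorem. ∎

### B.6. Proof of Proposition 1

Work on the event of Theorem 4, with (G1) holding for both $W$ and $W'$. In a listed tree, call a split node *tested* if both daughters have volume at least $2v$ and $\|W\|_u\le2\lambda\sqrt v$. The tested nodes are determined by $W$.

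If $(W,W')\in\overline{\mathcal B}$, some $\delta$-greedy tree for $W$ satisfies (B1) and (B2) with an additional error of at most $\delta$ in the bounds on the fields. By (G1), its shadow has at least $M^{0.99}$ tested nodes. Every tested node of this shadow corresponds to a node covered by (B2), and so satisfies
$$|V_u^{W'}(z_u)|\le3\lambda^2\sqrt v.\tag{21}$$

Condition on $W$ and fix a listed tree. The functions $I_{u_L}-(|u_L|/|u|)I_u$ at distinct nodes are orthogonal. The variables in (21) are therefore independent centered normals, with variance at least $v$. Each violates (21) with probability at least $e^{-5\lambda^4}\ge M^{-0.01}$ for large $M$. A union bound over the list gives
$$\mathbb P\{(W,W')\in\overline{\mathcal B}\}\le2e^{-M}+\exp(M^{2/3}-M^{0.98})\le\exp(-M^{0.9}).\qquad∎$$
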